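# A Counting Proof of Coverage for Open-Set Conformal Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the coverage theorem of Xie, Zhou, Liang, Favaro and Sesia for conformal Good–Turing classification. That theorem combines three error bounds, and nearly all the work lies in establishing them. We obtain these bounds by fixing a data set, letting each point serve once as the test point, and counting errors. The label-frequency tests reduce to ranks within a single set of points, whose size also gives their optimality. The validity of selective sample splitting reduces to interchanging two finite sums. No quantiles or conditional laws of the test point are computed, and tied scores are allowed. The same count justifies a smaller prediction set and a splitting rule estimated from the data.

**Keywords:** Conformal Prediction; Double Counting; Good–Turing Estimator; Leave-One-Out; Open-Set Classification.

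## 1 Introduction

### 1.1 Background and Motivation

A classifier for faces or biological species will eventually meet a class missing from its data [1]. Conformal prediction sets [2] made only of observed labels must then fail, even if the data are exchangeable. Xie, Zhou, Liang, Favaro and Sesia [3] address this with *conformal Good–Turing classification*. Their method tests whether the next label is new, using p-values related to the Good–Turing estimator [4], and adds a "joker" to the prediction set when a new label cannot be ruled out. It can also reserve rare labels for training, compensating with weights at calibration.

Their main result, Theorem 5 of [3], is a finite-sample coverage guarantee. Its last step is a union bound. Its substance lies in the hypotheses of that step, which are verified in five other theorems, a proposition and two lemmas. We replace this chain with about a page of counting.

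### 1.2 Preview of Contributions and Paper Outline

Fix $n+1$ points and run the method $n+1$ times, holding out each point in turn. Two observations control the total number of errors.

First, the runs in which the test label has been seen $k$ times are those that hold out a point from a class of size $k+1$. All these runs rank the test point within the same set of points. Section 3 uses this in place of the auxiliary exchangeability lemma of [3] and the three score constructions to which that lemma is applied.

Second, the weight of a point under selective splitting is the probability of drawing the given training set when that point is held out. These weights sum to one over training sets. Section 4 uses this in place of the quantile reformulation, the conditioning and the Bayes computation in Appendix A3.7 of [3]. The same calculation covers full and ordinary split conformal prediction.

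The final union bounds are already elementary, and we keep them. The results correspond as follows.

| Result in [3] | Result here |
|---|---|
| Validity in Theorem 2; Proposition 1; Theorem 3 | Proposition 1 |
| Optimality in Theorem 2 | Proposition 2 |
| Last claim of Theorem 1; Theorem 6 | Proposition 3 |
| Theorems 4 and 5 | Theorem 1 |

Numbering and comparisons of proofs refer to the original version of [3], not to its later revision. Appendix A1 contains all proofs, which invoke no outside result.

### 1.3 Related Work

The method and the guarantees in the table are due to [3]. Our contribution is the shorter derivation, together with the two small extensions in Section 4.3. The notion of a p-value for a random hypothesis appears earlier in conformal selection [5].

Our tools are also known. Averaging over the held-out point is a standard route to conformal validity [2, 6], and Bai and Ramdas [7, Lemma 3.1] state it as an exact characterization for symmetric procedures. The rank inequality in Lemma 1 is due to Harrison [8]; see [9, 10] for its use in conformal inference. The leave-one-out interpretation of the Good–Turing estimator is classical [11].

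The closest alternative treatment of selective splitting is through weighted conformal prediction [12] or the general framework of Barber and Tibshirani [6]. Either requires identifying a conditional law of the test point, which is the longest step in [3]. Our double count can be viewed as an unnormalized form of that reasoning, in which this law never has to be derived.

## 2 Preliminaries

### 2.1 Setup and Problem Statement

Let $m=n+1$ and $[m]=\{1,\dots,m\}$. Throughout, the pairs $Z_i=(X_i,Y_i)$, $i\in[m]$, are exchangeable, with labels in a possibly infinite space $\mathcal Y$. We observe $Z_1,\dots,Z_n$ and $X_m$, and want a set containing $Y_m$ with probability at least $1-\alpha$.

Let $\mathcal Y_n$ be the set of observed labels, and $N(y)$ the number of occurrences of $y$ in $Y_1,\dots,Y_n$. Put $\mathcal S_k=\{i\le n:N(Y_i)=k\}$. For $k\ge1$, let $M_k$ be the number of labels with $N(y)=k$, and call $\mathcal F_n=(M_1,\dots,M_n)$ the *frequency profile*. Define the events

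$$
H_k=\{N(Y_m)=k\}\quad(0\le k\le n),\qquad H_{\rm seen}=H_1\cup\dots\cup H_n .
$$

A statistic $\psi$ is *valid* for an event $H$ if

$$
\mathbb P[\psi\le u,\ H]\le u\qquad\text{for all }u\in(0,1). \tag{1}
$$

The bound then holds for all $u\ge0$.

Independent seeds or external data used to fit models are treated as fixed. Independent, identically distributed variables used to randomize individual scores are included in the features. Neither convention affects exchangeability.

### 2.2 From Probabilities to Counts

Fix a data set $z=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$. By *run $j$* we mean the method applied with $z_j$ as the test point and the other $n$ points, in their original order, as the observations. Points keep their original indices in every run.

Let $\mathbb P^z_j$ denote probability over the method's own randomization in run $j$. Moving $Z_j$ to the last position preserves the law of the data, so $\mathbb P[E]=\mathbb E\big[\mathbb P_j^Z[E]\big]$ for every event $E$ and every $j$. Averaging over $j$ gives

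$$
\sum_{j=1}^m\mathbb P^z_j[E]\le mu\ \text{ for every }z
\quad\Longrightarrow\quad \mathbb P[E]\le u. \tag{2}
$$

This is the only use of exchangeability in the coverage proof. We bound the sums in (2) with the following inequality.

**Lemma 1** (Harrison [8]). *Let $I$ be a finite set carrying weights $w_i\ge0$ and real scores $v_i$, and let $t\ge0$. Then the set*

$$
J=\Big\{j\in I:\ \sum_{i\in I}w_i\,\mathbb I[v_i\ge v_j]\le t\Big\}
$$

*has total weight at most $t$.*

## 3 Testing Label Frequencies

### 3.1 Validity of the Good–Turing p-Values

Let $G_k=(k+1)(M_{k+1}+1)$ and, given the data, draw $R_k$ uniformly from $\{1,\dots,G_k\}$. The deterministic, randomized and feature-based p-values of [3] are

$$
\psi_k^{\rm GT}=\frac{G_k}{m},\qquad \psi_k^{\rm RGT}=\frac{R_k}{m},
$$

$$
\psi_k^{\rm XGT}=\frac1m\Big(1+\sum_{i\in\mathcal S_{k+1}}\mathbb I[\hat s_k(X_i)\ge\hat s_k(X_m)]
+\max_{h\in\mathcal S_k}\sum_{i\le n:\,Y_i=Y_h}\mathbb I[\hat s_k(X_i)\ge\hat s_k(X_m)]\Big), \tag{3}
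$$

where an empty maximum is zero.

The real-valued function $\hat s_k$ may be learned from the data. We require only that, for each $z$, *all runs in which $H_k$ holds produce the same function $\hat s_k$*. This follows from the assumption in [3] that $\hat s_k$ is fixed or permutation invariant under $H_k$.

**Proposition 1.** *For $0\le k\le n$, each of $\psi_k^{\rm GT}$, $\psi_k^{\rm RGT}$ and $\psi_k^{\rm XGT}$ is valid for $H_k$.*

For intuition, take the labels $(a,a,b,b,c,c,c,d)$ and $k=1$. The event $H_1$ holds in the four runs that hold out an $a$ or a $b$. Each of them observes $M_2=1$ and reports $\psi_1^{\rm GT}=4/8$. In general, whenever $H_k$ is true, $\psi_k^{\rm GT}$ equals the fraction of runs in which it is true.

### 3.2 Optimality

The same identity limits the power of every test based on the frequency profile. This result is not needed for coverage.

**Proposition 2.** *Suppose $g(\mathcal F_n,U)$ is valid for $H_k$ under every exchangeable law, where $U$ is an independent seed. Let $f$ be the profile of a sample for which some next label makes $H_k$ true. Then, with $G_k$ computed from $f$,*

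$$
\mathbb P[g(f,U)\le u]\le \frac{mu}{G_k}\qquad\text{for all }u\ge0 .
$$

*In particular, if $g$ is deterministic, then $g(f)\ge G_k/m$.*

The randomized p-value attains this bound at $u=1/m,\dots,G_k/m$. The condition on $f$ is necessary, since a p-value may be zero on profiles that make $H_k$ impossible. The revision of [3] includes a corresponding condition, as well as the randomized statement.

## 4 Open-Set Prediction Sets

### 4.1 Closed-Set Prediction and Sample Splitting

A training set $T\subseteq[n]$ is chosen by one of three schemes.

- *No splitting:* $T=\varnothing$.
- *Random splitting:* $T$ is uniform among the subsets of a fixed size.
- *Selective splitting:* independently given the data, each $i\in[n]$ joins $T$ with probability $1-\pi(N(Y_i))$, for a fixed function $\pi:[n]\to[0,1]$.

For a data set $z$, a set $T\subseteq[m]$ and $i\in[m]\setminus T$, let $q_i(T)$ be the probability that run $i$ selects the training set $T$. Under the first two schemes it does not depend on $i$. Under selective splitting,

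$$
q_i(T)=\prod_{h\in T}\big(1-\pi(N_{-i}(y_h))\big)\prod_{h\in[m]\setminus(T\cup\{i\})}\pi(N_{-i}(y_h)), \tag{4}
$$

where $N_{-i}$ counts labels among the points other than $z_i$.

The nonconformity score of $z_i$ may be any real-valued function of the form

$$
V_i(T)=s\big(z_i;\ (z_h)_{h\in T},\ \{z_1,\dots,z_m\}\big),
$$

where the training list is in increasing index order and the last argument is a multiset. This includes full conformal scores, and split conformal scores fitted by any algorithm, symmetric or not.

For a candidate label $y$, evaluate these quantities at $z=(Z_1,\dots,Z_n,(X_m,y))$ and set

$$
p(y)=\frac{\sum_{i\in[m]\setminus T}q_i(T)\,\mathbb I[V_i(T)\ge V_m(T)]}{\sum_{i\in[m]\setminus T}q_i(T)},
\qquad
\hat C=\{y\in\mathcal Y_n:\ p(y)>\alpha_{\rm class}\}. \tag{5}
$$

The denominator is at least $q_m(T)$, which is almost surely positive.

Under the first two schemes, (5) is the usual conformal set restricted to $\mathcal Y_n$. Under the third, $q_i(T)$ is the swap probability $p^{(i)}(y)$ of [3, Section 4.3 and Appendix A3.7], so (5) is the set in their equation (18). Scores that use the observed label set are covered too, because for $y\in\mathcal Y_n$ the augmented multiset determines $\mathcal Y_n$.

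**Proposition 3.** *Under each scheme, $\mathbb P[p(Y_m)\le u]\le u$ for all $u\ge0$.*

### 4.2 The Coverage Theorem

Fix nonnegative levels with $\alpha_{\rm class}+\alpha_{\rm unseen}+\alpha_{\rm seen}=\alpha$, and let the joker $\{\circledast\}$ stand for $\mathcal Y\setminus\mathcal Y_n$. Given a set $\hat C\subseteq\mathcal Y_n$ and statistics $\psi_{\rm unseen}$ and $\psi_{\rm seen}$, the prediction set of [3] is

$$
\hat C^*=\begin{cases}
\hat C, & \text{if }\psi_{\rm unseen}\le\alpha_{\rm unseen}\text{ and }\psi_{\rm seen}>\alpha_{\rm seen},\\
\{\circledast\}, & \text{if }\psi_{\rm unseen}>\alpha_{\rm unseen}\text{ and }\psi_{\rm seen}\le\alpha_{\rm seen},\\
\hat C\cup\{\circledast\}, & \text{otherwise.}
\end{cases} \tag{6}
$$

Their method builds the two statistics from p-values $\psi_0,\dots,\psi_n$ and constants $c_k\ge0$ with $\sum_{k=1}^nc_k\le1$:

$$
\psi_{\rm unseen}=\psi_0,\qquad \psi_{\rm seen}=\max_{k\in[n]:\,M_k>0}\frac{\psi_k}{c_k}, \tag{7}
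$$

where division by zero gives $+\infty$.

**Theorem 1.** *Assume $Z_1,\dots,Z_m$ are exchangeable.*

*(a) We have $\mathbb P[Y_m\in\hat C^*]\ge1-\alpha$ for any $\psi_{\rm unseen}$, $\psi_{\rm seen}$ and $\hat C$ satisfying*

$$
\begin{aligned}
\mathbb P[\psi_{\rm unseen}\le\alpha_{\rm unseen},\ H_0]&\le\alpha_{\rm unseen},\\
\mathbb P[\psi_{\rm seen}\le\alpha_{\rm seen},\ H_{\rm seen}]&\le\alpha_{\rm seen},\\
\mathbb P[Y_m\notin\hat C,\ H_{\rm seen}]&\le\alpha_{\rm class}.
\end{aligned} \tag{8}
$$

*(b) These bounds hold for (5) and (7), under any of the three schemes, whenever each $\psi_k$ is valid for $H_k$. In particular, they hold for any choice among the p-values of Proposition 1.*

Part (a) is Theorem 5 of [3] as stated there. Part (b) discharges its hypotheses, so the complete method has coverage under exchangeability alone.

### 4.3 Two Consequences of the Proof

The proof spends the budget $\alpha_{\rm seen}$ one frequency at a time. Labels can therefore be discarded one frequency at a time, in the spirit of the partitioning principle [13].

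**Corollary 1.** *In the setting of Theorem 1(b), let $\hat C^\circ$ consist of the labels $y\in\hat C$ with $\psi_{N(y)}>c_{N(y)}\alpha_{\rm seen}$, together with the joker if $\psi_0>\alpha_{\rm unseen}$. Then $\hat C^\circ\subseteq\hat C^*$ and $\mathbb P[Y_m\in\hat C^\circ]\ge1-\alpha$.*

The inclusion can be strict. For example, if both tests in (6) reject, $\hat C^\circ$ is empty while $\hat C^*=\hat C\cup\{\circledast\}$.

The authors of [3] also recommend choosing $\pi$ from the observed fraction of singletons, a choice their Theorem 6 does not cover. It becomes valid if the weights account for it.

**Corollary 2.** *Proposition 3 and Theorem 1 remain true when $\pi$ is chosen as a function of $\mathcal F_n$, provided each weight $q_i(T)$ in (4) uses the $\pi$ chosen from the profile of the points other than $z_i$.*

## 5 Discussion

The testing and prediction steps of conformal Good–Turing classification are valid for a common reason. In each, the test point is ranked within a set, and every run that uses this set assigns its members the same scores and weights. Lemma 1 then limits the errors those runs can make.

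Our argument keeps the three significance levels fixed, so it does not justify tuning them by cross-validation as in [3]. Nor does Corollary 2 cover an estimated $\pi$ that is held constant when the weights are computed. In both cases, different runs would rank the same points using different thresholds or weights.

## A1 Mathematical Proofs

Sections A1.1–A1.4 form the complete proof of coverage.

### A1.1 The Rank Inequality

*Proof of Lemma 1.* If $J$ is nonempty, take $j\in J$ with the smallest score. Then

$$
\sum_{i\in J}w_i\le\sum_{i\in I}w_i\,\mathbb I[v_i\ge v_j]\le t. \qquad\square
$$

### A1.2 Good–Turing p-Values

*Proof of Proposition 1.* Fix $z$, and let $B$ be the set of indices whose label occurs exactly $k+1$ times in $z$. Then $H_k$ holds in run $j$ if and only if $j\in B$. By (2), it suffices to show that $\sum_{j\in B}\mathbb P_j^z[\psi_k\le u]\le mu$.

Holding out $j\in B$ changes only the count of $y_j$. Hence, with $\mathcal S_{k+1}$ as observed in run $j$, we have the disjoint union

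$$
B=\{j\}\ \sqcup\ \mathcal S_{k+1}\ \sqcup\ \{i\ne j:y_i=y_j\}. \tag{A1}
$$

The parts have sizes $1$, $(k+1)M_{k+1}$ and $k$, so $G_k=|B|$ in every such run. Each of these $|B|$ runs thus has $\psi_k^{\rm RGT}\le u$ with probability at most $mu/|B|$. This settles $\psi_k^{\rm RGT}$, and hence also $\psi_k^{\rm GT}\ge\psi_k^{\rm RGT}$.

The last part of (A1) is empty if $k=0$, and is otherwise one of the classes in the maximum in (3). So, in run $j\in B$,

$$
m\,\psi_k^{\rm XGT}\ge\sum_{i\in B}\mathbb I[\hat s_k(x_i)\ge\hat s_k(x_j)],
$$

with the same function $\hat s_k$ for all $j\in B$. By Lemma 1 with $I=B$, unit weights and $t=mu$, at most $mu$ of these runs have $\psi_k^{\rm XGT}\le u$. $\square$

### A1.3 Sample Splitting

*Proof of Proposition 3.* Fix $z$. Run $j$ selects a training set $T\not\ni j$ with probability $q_j(T)$. At the true label, its augmented data set is a reordering of $z$ that preserves the order within $T$. The splitting schemes ignore order. Therefore the weights and scores it uses in (5) are the $q_i(T)$ and $V_i(T)$ computed from $z$, whichever $j\notin T$ is held out.

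Write $W(T)=\sum_{i\notin T}q_i(T)$, with complements taken in $[m]$. Then

$$
\begin{aligned}
\sum_{j=1}^m\mathbb P_j^z[p(y_j)\le u]
&=\sum_{T\subseteq[m]}\ \sum_{j\notin T}q_j(T)\,
\mathbb I\Big[\sum_{i\notin T}q_i(T)\,\mathbb I[V_i(T)\ge V_j(T)]\le uW(T)\Big]\\
&\le u\sum_{T\subseteq[m]}W(T)
\;=\;u\sum_{i=1}^m\ \sum_{T\not\ni i}q_i(T)\;=\;mu .
\end{aligned}
$$

The inequality is Lemma 1, applied for each $T$ with $t=uW(T)$. The last equality holds because $q_i$ is a probability distribution. Now apply (2). $\square$

### A1.4 Coverage

*Proof of Theorem 1.* (a) In (6), the joker is omitted only if $\psi_{\rm unseen}\le\alpha_{\rm unseen}$, and $\hat C$ is omitted only if $\psi_{\rm seen}\le\alpha_{\rm seen}$. So $Y_m\notin\hat C^*$ implies one of the three events in (8), whose probabilities total at most $\alpha$.

(b) The first bound in (8) is the validity of $\psi_0$, and the third follows from Proposition 3. For the second, $H_k$ with $k\ge1$ implies $M_k>0$, and thus $\psi_{\rm seen}\ge\psi_k/c_k$. For every $u\ge0$, this gives

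$$
\mathbb P[\psi_{\rm seen}\le u,\ H_{\rm seen}]
\le\sum_{k=1}^n\mathbb P[\psi_k\le c_ku,\ H_k]\le u\sum_{k=1}^nc_k\le u. \qquad\square
$$

### A1.5 Optimality and Extensions

*Proof of Proposition 2.* Choose $y_1,\dots,y_n$ with profile $f$ and a label $y_m$ making $H_k$ true. Define $B$ as in Section A1.2, so that $|B|=G_k$ by (A1). As in [3, Lemma A3], arrange these $m$ labels in uniformly random order, with constant features. This law is exchangeable, and $H_k$ occurs exactly when a member of $B$ comes last.

Removing any member of $B$ shrinks one class from size $k+1$ to size $k$, so it always leaves the profile $f$. Thus

$$
u\ge\mathbb P[g(\mathcal F_n,U)\le u,\ H_k]=\frac{G_k}{m}\,\mathbb P[g(f,U)\le u].
$$

For deterministic $g$, take $u=\max\{g(f),0\}$. Since $G_k>0$, this yields $g(f)\ge G_k/m$. $\square$

*Proof of Corollary 1.* If $\hat C^\circ$ contains the joker, so does $\hat C^*$. If it contains a seen label $y$, then $\psi_{\rm seen}\ge\psi_{N(y)}/c_{N(y)}>\alpha_{\rm seen}$, so $y\in\hat C\subseteq\hat C^*$.

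The event $Y_m\notin\hat C^\circ$ implies one of the following: $p(Y_m)\le\alpha_{\rm class}$; or $H_0$ and $\psi_0\le\alpha_{\rm unseen}$; or, for some $k\ge1$, $H_k$ and $\psi_k\le c_k\alpha_{\rm seen}$. By Proposition 3 and (1), their probabilities total at most $\alpha$. $\square$

*Proof of Corollary 2.* With the stated weights, $q_i$ is still the law of the training set in run $i$, and the scheme still ignores order. These are the only properties of the scheme used in Section A1.3. $\square$
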